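# Learning Loopy Distribution Grids from End-Users: The Girth Threshold for Exact Topology and Impedance Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A radial distribution grid can be reconstructed from meters at its end-users alone. Park, Deka, Backhaus and Chertkov left open whether this remains possible when the grid has long loops. We show that it does, and we determine how long the loops must be, up to an absolute constant. Suppose that unobserved nodes have degree at least three, all degrees are at most $\Delta$, impedance magnitudes differ by a factor of at most $\kappa$, and every node is within $\delta$ hops of a meter. If the girth is at least $C\delta\sqrt\kappa\log(\kappa\Delta)$, then metered voltage magnitudes and injections determine the entire topology and every complex line impedance under linearized power flow. The condition does not involve the size of the grid or its number of loops, and planarity is not needed. Recovery takes polynomial time and polynomially many samples. Conversely, for all $\delta\ge4$, $\Delta\ge8$ and $\kappa\ge16$, we construct two different grids of girth at least $\frac1{32}\delta\sqrt\kappa\log(\kappa\Delta)$ that respond identically at their leaves.

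## I. Introduction

Most meters in a distribution grid sit at customer premises. The junctions between them are unobserved, and even their number may be unknown. If the grid is a tree, the effective impedance between two customers is the sum of the impedances on the path joining them, and this additivity reveals the hidden network. Loops destroy additivity. In a meshed grid the effective impedance between two nearby customers can depend on every line, and different networks can produce identical measurements. This paper identifies the loop length at which that ambiguity disappears.

### A. Prior Work

Park, Deka, Backhaus and Chertkov [1] recover the topology and impedances of a radial grid from its leaves, using recursive grouping [2]. They close by proposing an extension to loopy grids of large girth. Other exact results for radial grids appear in [3], [4]; see [5] for a survey. The algorithms of [6] handle meshed grids using voltages at all nodes. For meshed grids with hidden nodes, the preprint [3] proposes a sparse plus low-rank decomposition without a general guarantee.

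The underlying question is the discrete Calderón problem with an unknown graph. For planar networks with all terminals on one face, it is solved up to local electrical transformations [7], [8]. Results for a *known* graph include punctured disks [9], lattices [10], and a Jacobian criterion for uniqueness almost everywhere [11]. Uniqueness can already fail on a cylinder [12].

The closest work in method is that of Anandkumar and Valluvan [13]. They learn the structure of latent graphical models of large girth from locally additive distances, under a correlation decay assumption. Our topology step adopts their strategy, together with the use of short distances in phylogenetics [14]. It does not transfer directly, because the impedance matrix of a grid is complex and need not decay with distance. A tree approximation also leaves a bias in the parameters at every finite girth, so it cannot establish exact identifiability.

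### B. Contribution

Our main result is that the girth needed for exact recovery from end-users is

$$\Theta\big(\delta\sqrt\kappa\,\log(\kappa\Delta)\big).$$

Sufficiency rests on three steps. First, we transform the data to simulate a shunt at every meter. The transformed data decay exponentially, at a rate of order $1/\sqrt\kappa$ that does not depend on how sparse the meters are. Second, local formulas recover the admittance matrix up to one unknown scale per node, and Kirchhoff's current law fixes all these scales through one linear system. Third, we prove that the effect of the loops has a small Lipschitz constant in the admittances, uniformly in the grid size. An iteration therefore removes that effect completely.

For necessity, we construct a grid of large girth containing a line through which end-users can never drive current.

**Table I. Recovery of topology and impedances when missing nodes have degree at least 3**

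| Result | Girth | Conclusion |
|---|---|---|
| [1] | infinite (radial) | exact recovery |
| Theorems 1–3 | at least $C\delta\sqrt\kappa\log(\kappa\Delta)$ | exact, stable, polynomial recovery |
| Theorem 4 | at least $\frac1{32}\delta\sqrt\kappa\log(\kappa\Delta)$ | recovery can be impossible |

Section II sets up the model. Sections III and IV recover the topology and the impedances. Section V proves the converse, and Section VI concludes. Technical proofs are in the Appendix.

## II. Loopy Grid Topology and Power Flows

**Loopy Topology:** A grid is a connected simple graph $\mathcal G=(\mathcal V,\mathcal E)$ on $n\ge2$ nodes, with an impedance $z_e=r_e+ix_e$ on each edge. A set $\mathcal O$ of $m$ nodes, including the substation $t$, is *observed*. The other nodes are *missing*. The main case is that $\mathcal O$ consists of the leaves and the substation, but any set is allowed. We identify grids that differ only in the names of missing nodes.

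We write $a,b,c$ for observed nodes, $u,w,k$ for arbitrary nodes, and $\operatorname{hop}(u,w)$ for graph distance. The *girth* is the length of a shortest cycle. The *depth* is $\max_u\operatorname{hop}(u,\mathcal O)$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_\infty$ is the largest modulus of an entry. Indicator vectors are written $\mathbf 1_u$ and $\mathbf 1_{\mathcal O}$.

**Power Flow Model:** We use the linear coupled power flow model of [1]. It relates deviations of injections $p,q$, voltage magnitudes $v$ and phases $\theta$ by

$$p_u-iq_u=\sum_{w\sim u}\frac{(v_u+i\theta_u)-(v_w+i\theta_w)}{z_{uw}},\qquad v_t=\theta_t=0 .$$

Let $H$ be the inverse of the reduced Laplacian with weights $1/z_e$, padded with a zero row and column at $t$. Let $Z$ be its $\mathcal O\times\mathcal O$ block. Then

$$v_{\mathcal O}=(\operatorname{Re}Z)\,p_{\mathcal O}+(\operatorname{Im}Z)\,q_{\mathcal O}+\xi, \tag{1}$$

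where $\xi$ is the contribution of the injections at missing nodes. Phases are not measured.

### A. Assumptions

**Assumption 1.** Every missing node has degree at least 3.

**Assumption 2.** The depth is at most $\delta$ and the degrees are at most $\Delta$, for integers $\delta\ge1$ and $\Delta\ge3$. In suitable units, every line satisfies $r_e,x_e\ge0$ and $1\le|z_e|\le\kappa$.

**Assumption 3.** Injections have zero mean. The vector $s$ of active and reactive injections at $\mathcal O\setminus\{t\}$ has nonsingular covariance and is uncorrelated with the injections at missing nodes.

Let $\mathfrak G(\delta,\Delta,\kappa,g)$ be the class of grids of girth at least $g$ that satisfy Assumptions 1 and 2. The algorithms know the bounds $\delta,\Delta,\kappa$. They do not know $n$ or any list of candidate lines.

Assumption 3 allows end-users to be correlated with each other. By (1), regressing $v_{\mathcal O}$ on $s$ returns $Z$. The problem is therefore to recover the grid from $Z$.

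Put $B=(\kappa\Delta)^\delta\ge3$. **We write $X\lesssim Y$ if $X\le B^{C}Y$ for an absolute constant $C$.** The hidden factor never depends on $n$ or $g$.

### B. Virtual Shunts

Let $\omega=e^{i\pi/4}$. The rotated admittances $y_e=\omega/z_e$ range over

$$\mathcal Y=\{y\in\mathbb C:\ |\arg y|\le\pi/4,\ \ 1/\kappa\le|y|\le1\}.$$

Let $L(y)$ be the full Laplacian with these weights, and add a unit shunt at each observed node:

$$K=L(y)+\operatorname{diag}(\mathbf 1_{\mathcal O}).$$

This matrix is complex symmetric, with $\|K\|\le2\Delta+1$ and $K\mathbf 1=\mathbf 1_{\mathcal O}$. If $\nabla_ef$ denotes the difference of $f$ across $e$, then

$$\operatorname{Re}f^*Kf\ge\frac{Q(f)}{\sqrt2},\qquad Q(f)=\sum_e|y_e||\nabla_ef|^2+\sum_{a\in\mathcal O}|f(a)|^2. \tag{2}$$

The shunts need not be installed, because their effect can be computed from $Z$. Put $P=I-\mathbf 1\mathbf 1^T/m$ and $S=I+\bar\omega PZP$.

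**Lemma 1.** *The inverse $\Gamma=K^{-1}$ exists and $\|\Gamma\|\lesssim1$. Moreover $\|S^{-1}\|\le1$, and the $\mathcal O\times\mathcal O$ block of $\Gamma$ is*

$$W=I+\mathbf 1\mathbf 1^T/m-S^{-1}. \tag{3}$$

The proof is in Appendix A. Both algorithms take an estimate $\widehat W$ of $W$ as input. Throughout Sections III and IV, the grid lies in $\mathfrak G(\delta,\Delta,\kappa,g)$ and

$$g\ge C_1\,\delta\sqrt\kappa\log(\kappa\Delta),\qquad \|\widehat W-W\|_\infty\le\varepsilon\le B^{-C_2}. \tag{4}$$

Here $C_1,C_2$ are sufficiently large absolute constants. The exponents hidden in $\lesssim$ do not depend on them. We set

$$\mu=\frac1{20\sqrt\kappa},\qquad R=\lfloor g/5\rfloor,\qquad \varepsilon_g=e^{-\mu R}\le B^{-C_1/200}.$$

Then $R\ge7\delta+1$, and every ball of radius $2R$ hops induces a tree.

## III. Topology Learning Algorithm

### A. Comparison with the Covering Tree

Let $\mathcal T$ be the universal cover of $\mathcal G$, that is, the possibly infinite tree of non-backtracking walks from a fixed node. Its nodes and edges are lifts of those of $\mathcal G$, and they inherit admittances and shunts. The covering automorphisms preserve these data and act freely and transitively on the lifts of each node or edge. Every ball of radius $2R$ in $\mathcal G$ lifts isomorphically.

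Define $K_{\mathcal T}$ on $\ell^2(\mathcal T)$ in the same way as $K$. Inequality (2) holds for it too.

**Lemma 2.** *Every principal submatrix of $K_{\mathcal T}$, finite or infinite, has an inverse of norm at most $26\kappa$. The symmetric kernel $\Gamma_{\mathcal T}=K_{\mathcal T}^{-1}$ satisfies, for every $u$,*

$$\sum_w e^{2\mu\operatorname{hop}(u,w)}|\Gamma_{\mathcal T}(u,w)|^2\le(54\kappa)^2. \tag{5}$$

The proof, in Appendix B, uses the exponential weights of Combes and Thomas [15]. The rate $\mu$ is independent of $\delta$ because the decay comes from branching at missing nodes.

Define a symmetric matrix $\gamma$ on $\mathcal V$ as follows. If $\operatorname{hop}(u,w)\le R$, lift the shortest path from $u$ to $w$ and let $\gamma(u,w)$ be the value of $\Gamma_{\mathcal T}$ at its ends. Otherwise let $\gamma(u,w)=0$.

**Lemma 3.** *Every column of $\Gamma-\gamma$ has norm $\lesssim\varepsilon_g$.*

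*Proof.* Truncate the column of $\Gamma_{\mathcal T}$ at a lift of $u$ to radius $R$. By (5), the discarded part has norm at most $54\kappa\varepsilon_g$. The balls of radius $R+1$ in $\mathcal T$ and $\mathcal G$ are isomorphic, so

$$\|K\gamma\mathbf 1_u-\mathbf 1_u\|\le(2\Delta+1)\,54\kappa\,\varepsilon_g .$$

Multiply by $\Gamma$ and use Lemma 1. ∎

### B. A Locally Additive Distance

Green's functions on trees are well known to factor along paths [16]. We need bounds on the factors. Put $\ell_-=1/(20\kappa^2)$ and $\ell_+=\log(2\kappa\Delta)$.

**Lemma 4.** *Each directed edge $(uw)$ has a number $\tau_{uw}$, common to all its lifts, with $e^{-\ell_+}\le|\tau_{uw}|\le e^{-\ell_-}$ and the following property. If the path in $\mathcal T$ from $k$ to $w$ ends with $(uw)$, then $\Gamma_{\mathcal T}(k,w)=\tau_{uw}\Gamma_{\mathcal T}(k,u)$. Also,*

$$(2\Delta+1)^{-1}\le|\Gamma_{\mathcal T}(u,u)|\le54\kappa .$$

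The proof is in Appendix C. It follows that, whenever $k$ lies on the path from $u$ to $w$ in $\mathcal T$,

$$\Gamma_{\mathcal T}(u,w)=\frac{\Gamma_{\mathcal T}(u,k)\,\Gamma_{\mathcal T}(k,w)}{\Gamma_{\mathcal T}(k,k)}. \tag{6}$$

Give each edge the *length* $\ell_{uw}=-\frac12\log|\tau_{uw}\tau_{wu}|\in[\ell_-,\ell_+]$. Applying Lemma 4 along a path in both directions gives

$$\frac{|\Gamma_{\mathcal T}(u,w)|}{|\Gamma_{\mathcal T}(u,u)\Gamma_{\mathcal T}(w,w)|^{1/2}}=\exp(-\text{length of the path from $u$ to $w$}). \tag{7}$$

Let $d$ be the shortest-path metric on $\mathcal G$ for these lengths. Put $D=3\delta\ell_+$, so that $e^D\lesssim1$.

By (5) and (7), a path with at least $R$ hops has length at least $\mu R-\log(54\kappa(2\Delta+1))$. For large $C_1$ we obtain two facts.

* **(F1)** Every path in $\mathcal G$ with at least $R$ hops has length at least $20D$.
* **(F2)** If several nodes are at $d$-distance less than $10D$ from one node, then all $d$-geodesics between them lie in a single induced tree.

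Indeed, by (F1) those geodesics stay within $2R$ hops of that node.

**Lemma 5.** *Every missing node $u$ has three observed nodes within $3\delta$ hops whose paths from $u$ start with three different edges.*

*Proof.* Leave $u$ by any edge and walk without backtracking, which Assumption 1 permits. Stop at an observed node or after $\delta+1$ steps. The final node is observed or has an observed node within $\delta$ hops. In the second case, the path to that node is too short to return to $u$. All of this takes place in a tree, so the observed node lies in the chosen branch, within $2\delta+1$ hops of $u$. ∎

We call these three nodes *witnesses* of $u$. An observed node $u$ has the witness triple $(u,u,u)$.

### C. The Algorithm

For observed nodes, define

$$\hat d(a,b)=\min\Big\{10D,\ -\log\frac{|\widehat W(a,b)|}{|\widehat W(a,a)\widehat W(b,b)|^{1/2}}\Big\}.$$

Call a triple $X=(a,b,c)\in\mathcal O^3$ *short* if its pairwise values of $\hat d$ are at most $3D$. Repetitions are allowed. Put

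$$\operatorname{leg}_X(a)=\tfrac12\big(\hat d(a,b)+\hat d(a,c)-\hat d(b,c)\big),$$

and likewise for $b$ and $c$. For two short triples, define

$$\hat d(X,X')=\min\Big\{2D,\ \max_{a\in X,\,a'\in X'}\big[\hat d(a,a')-\operatorname{leg}_X(a)-\operatorname{leg}_{X'}(a')\big]\Big\}. \tag{8}$$

> **Algorithm 1: Topology Learning**
>
> **Input:** $\widehat W,\delta,\Delta,\kappa$.
>
> 1. Scan the short triples, starting with those of the form $(a,a,a)$. Keep $X$ if $\hat d(X,X')>\ell_-/2$ for every $X'$ kept so far.
> 2. Join distinct kept triples $X,X'$ if $\hat d(X,X')\le D$ and every other kept $X''$ satisfies $\hat d(X,X'')+\hat d(X'',X')-\hat d(X,X')>\ell_-$.
>
> **Output:** the resulting graph, with $(a,a,a)$ labeled $a$.

**Theorem 1.** *Under (4), Algorithm 1 outputs $\mathcal G$.*

### D. Proof of Theorem 1

*Step 1: observed pairs.* We claim that

$$|\hat d(a,b)-\min\{10D,d(a,b)\}|\le\ell_-/40. \tag{9}$$

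First compute $\hat d$ with $\gamma$ in place of $\widehat W$. If $\operatorname{hop}(a,b)>R$, the result is $10D$, and $d(a,b)\ge20D$ by (F1). Otherwise (7) gives the length of the unique path with at most $R$ hops, and all other paths have length at least $20D$. In both cases the result is exactly $\min\{10D,d(a,b)\}$.

By Lemmas 3 and 4, replacing $\gamma$ by $\widehat W$ changes the ratio inside the logarithm by $\lesssim\varepsilon+\varepsilon_g$. The truncated logarithm has Lipschitz constant $e^{10D}\lesssim1$. This proves (9) for large $C_1,C_2$.

*Step 2: arbitrary pairs.* The members of a short triple $X$ are within distance $4D$ of each other. By (F2), their three geodesics meet in a unique node $u_X$. Every node arises in this way, because its witnesses are within $2D$ of each other. We claim that

$$|\hat d(X,X')-\min\{2D,d(u_X,u_{X'})\}|\le\ell_-/10. \tag{10}$$

Evaluate (8) with $\min\{10D,d\}$ in place of $\hat d$. By (9), this changes its value by at most $4\cdot\ell_-/40$. Each leg becomes the distance to $u_X$ or $u_{X'}$, which is at most $4D$. By the triangle inequality, every bracket is then at most $d(u_X,u_{X'})$.

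If some $d(a,a')\ge10D$, its bracket is at least $2D$, and (10) follows. Otherwise (F2) places all the geodesics in one tree. The three paths from $u_X$ to the members of $X$ are edge-disjoint, and the same holds for $X'$. We can therefore choose $a\in X$ and $a'\in X'$ whose path visits $u_X$ and then $u_{X'}$. Their bracket equals $d(u_X,u_{X'})$, which proves (10).

*Step 3: nodes and edges.* Distinct nodes are at distance at least $\ell_-$. By (10), the algorithm keeps exactly one triple per node.

Let $(uw)$ be an edge, so that $d(u,w)\le D/3$, and let $k$ be a third node. If $k$ is at distance at least $2D$ from $u$ or $w$, the inequality in step 2 of the algorithm clearly holds. Otherwise (F2) gives $d(u,k)+d(k,w)-d(u,w)\ge2\ell_-$. The estimate of this quantity is at least $1.7\ell_-$, so the edge is output.

Finally, suppose $u,w$ are not adjacent and their estimated distance is at most $D$. Then $d(u,w)<2D$. For an interior node $k$ of their geodesic, the estimated quantity is at most $0.3\ell_-$. So no edge is output. ∎

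## IV. Impedance Learning Algorithm

The graph is now known. Let $\mathcal N$ be the set of ordered pairs of observed nodes within $7\delta$ hops, so that $|\mathcal N|\lesssim n$. For any $y\in\mathcal Y^{\mathcal E}$, let $W(y),\gamma(y)\in\mathbb C^{\mathcal N}$ be the restrictions of $W$ and $\gamma$ computed with admittances $y$. Lemmas 1–4 hold for every such $y$.

### A. Inverting the Tree Data

We first recover $y$ from $\gamma(y)$. Fix witnesses $(a,b,c)$ for each node $u$. For any witness $k$, put $\phi_u(k)=\gamma(u,k)/\gamma(u,u)$, and set

$$\phi_u=\phi_u(a),\qquad \psi_u(k)=\phi_u/\phi_u(k),\qquad F(u,w)=\phi_u\phi_w\gamma(u,w).$$

By Lemma 4, $0<|\phi_u|\le1$. At observed nodes, $\phi_u=1$. Equation (6) gives the three-point formulas familiar from latent trees [17]:

$$F(u,u)=\frac{\gamma(a,b)\gamma(a,c)}{\gamma(b,c)},\quad \psi_u(a)=1,\quad\psi_u(b)=\frac{\gamma(a,c)}{\gamma(b,c)},\quad\psi_u(c)=\frac{\gamma(a,b)}{\gamma(b,c)}. \tag{11}$$

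For an edge $(uw)$, choose witnesses $k$ of $u$ and $k'$ of $w$ whose paths from $u$ and $w$, respectively, avoid that edge. Then $(k,k')\in\mathcal N$, and (6) gives

$$F(u,w)=\psi_u(k)\,\psi_w(k')\,\gamma(k,k'). \tag{12}$$

Next, read row $u$ of $K_{\mathcal T}\Gamma_{\mathcal T}=I$ in columns $u$ and $w$. With $A=K(u,u)-\sum_{k\sim u,\,k\ne w}y_{uk}\tau_{uk}$, we get

$$A\gamma(u,u)-y_{uw}\gamma(u,w)=1,\qquad A\gamma(u,w)-y_{uw}\gamma(w,w)=0 .$$

Eliminating $A$ gives $y_{uw}\big[\gamma(u,u)\gamma(w,w)-\gamma(u,w)^2\big]=\gamma(u,w)$.

Let $\Phi=\operatorname{diag}(\phi_u)$ and $\widetilde K=\Phi^{-1}K\Phi^{-1}$. The last identity and the diagonal of $K_{\mathcal T}\Gamma_{\mathcal T}=I$ give all nonzero entries of $\widetilde K$:

$$\widetilde K(u,w)=\frac{-F(u,w)}{F(u,u)F(w,w)-F(u,w)^2},\qquad \widetilde K(u,u)=\frac{1-\sum_{w\sim u}\widetilde K(u,w)F(u,w)}{F(u,u)}. \tag{13}$$

It remains to find the scales $\phi_u$. Since $K\mathbf 1=\mathbf 1_{\mathcal O}$ and $\phi=1$ on $\mathcal O$, we have $\widetilde K\phi=\mathbf 1_{\mathcal O}$. Therefore

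$$\phi=\widetilde K^{-1}\mathbf 1_{\mathcal O},\qquad y_{uw}=-\phi_u\phi_w\widetilde K(u,w). \tag{14}$$

For $\alpha\in\mathbb C^{\mathcal N}$, define $\Psi(\alpha)$ by evaluating (11)–(14) with $\alpha$ in place of $\gamma$, and then moving each resulting admittance to a nearest point of $\mathcal Y$. We have shown that $\Psi(\gamma(y))=y$. This inversion is stable.

**Lemma 6.** *There is an absolute constant $C_3$ with the following property. If $y\in\mathcal Y^{\mathcal E}$ and $\|\alpha-\gamma(y)\|_\infty\le B^{-C_3}$, then $\Psi(\alpha)$ is defined and*

$$\|\Psi(\alpha)-y\|\lesssim\|\alpha-\gamma(y)\|.$$

### B. Removing the Effect of the Loops

The measurements give $W(y)$, whereas $\Psi$ needs $\gamma(y)$. Define the *loop correction* $\Lambda(y)=W(y)-\gamma(y)$. By Lemma 3, $\|\Lambda(y)\|_\infty\lesssim\varepsilon_g$. Exact recovery uses the following stronger property.

**Lemma 7.** *For all $y,y'\in\mathcal Y^{\mathcal E}$,*

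$$\|\Lambda(y)-\Lambda(y')\|\lesssim\varepsilon_g\|y-y'\|.$$

Lemmas 6 and 7 are proved in Appendices D and E.

> **Algorithm 2: Impedance Learning**
>
> **Input:** $\widehat W$ and the graph from Algorithm 1.
>
> 1. Set $y^{(0)}_e=1$ for every edge.
> 2. For $l=0,1,\dots$, set $y^{(l+1)}=\Psi\big(\widehat W|_{\mathcal N}-\Lambda(y^{(l)})\big)$.
>
> **Output:** $z^{(l)}_e=\omega/y^{(l)}_e$.

**Theorem 2.** *Under (4), every iterate of Algorithm 2 is defined, and*

$$\Big(\frac1{|\mathcal E|}\sum_e|z_e^{(l)}-z_e|^2\Big)^{1/2}\lesssim\ \varepsilon+2^{-l}.$$

*In particular, if $g\ge C_1\delta\sqrt\kappa\log(\kappa\Delta)$, two grids in $\mathfrak G(\delta,\Delta,\kappa,g)$ with the same $Z$ have the same topology and the same impedances.*

*Proof.* Let $y$ be the true admittances. The argument of $\Psi$ in round $l$ differs from $\gamma(y)$ by

$$\big(\widehat W|_{\mathcal N}-W(y)\big)+\big(\Lambda(y)-\Lambda(y^{(l)})\big).$$

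Every iterate lies in $\mathcal Y^{\mathcal E}$, so the entries of this vector have modulus $\lesssim\varepsilon+\varepsilon_g$. Lemma 6 therefore applies when $C_1,C_2$ are large. Together with Lemma 7, it gives an absolute constant $C_4$ such that

$$\|y^{(l+1)}-y\|\le B^{C_4}\big(\sqrt n\,\varepsilon+\varepsilon_g\|y^{(l)}-y\|\big).$$

Take $C_1$ large enough that $B^{C_4}\varepsilon_g\le\frac12$. Then

$$\|y^{(l)}-y\|\le2B^{C_4}\sqrt n\,\varepsilon+2^{1-l}\sqrt{|\mathcal E|}.$$

The bound follows from $n\le2|\mathcal E|$ and $|z_e^{(l)}-z_e|\le\kappa^2|y_e^{(l)}-y_e|$.

If two grids have the same $Z$, they have the same $W$ by (3). Run both algorithms on this matrix, with $\varepsilon=0$. The output graph is the graph of each grid, and the iterates converge to the impedances of each. ∎

**Learning without a depth bound.** Suppose that Assumption 1 holds and the girth exceeds $2\lceil\log_2n\rceil+1$. A ball of radius $\lceil\log_2n\rceil$ with no observed node would contain more than $n$ nodes. So the depth is at most $\lceil\log_2n\rceil$. Girth $C_1\lceil\log_2n\rceil\sqrt\kappa\log(\kappa\Delta)$ therefore suffices among grids with at most $n$ nodes, with no separate depth assumption.

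**Learning with few meters.** Fix $\kappa$ and take a cubic graph of girth $\Omega(\log n)$ [18]. Then (4) permits $\delta=\Omega(\log n)$. Let $\mathcal O$ be a maximal set of nodes at pairwise distances greater than $\delta$. The depth is at most $\delta$, and the balls of radius $\lfloor\delta/2\rfloor$ around $\mathcal O$ are disjoint. Hence $m\le n2^{-\lfloor\delta/2\rfloor}=n^{1-\Omega(1)}$ meters determine the grid.

### C. Sample and Computational Complexity

Algorithm 1 takes $O(n^4)$ arithmetic operations. Each round of Algorithm 2 inverts two $n\times n$ matrices and evaluates $\gamma(y^{(l)})$. For the latter, start from $\tau=0$ and run $J$ rounds of

$$\tau_{uw}\leftarrow\frac{y_{uw}}{K(w,w)-\sum_{k\sim w,\,k\ne u}y_{wk}\tau_{wk}} .$$

This performs Gaussian elimination on all radius-$J$ balls of $\mathcal T$ at once. Products of the stored ratios then give the central column of the inverse on each ball. By Lemma 2 and the truncation argument of Lemma 3, the error is $\lesssim e^{-\mu J}$, which can be absorbed into $\varepsilon$. For fixed $\delta,\Delta,\kappa$, accuracy of order $\varepsilon$ thus costs $O(n^4+n^3\log^2(1/\varepsilon))$ operations.

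For finite samples, let $\zeta=\|H\|_\infty$, and let $M$ be a known bound on the $\ell^1$ norms of the columns of $S^{-1}$. Estimate $Z$ by least squares in (1), and form $\widehat S$ from this estimate. Following the constrained $\ell^1$ method of [19], estimate column $a$ of $S^{-1}$ by

$$\arg\min\big\{\|\widehat Sf-\mathbf 1_a\|_\infty:\ \|f\|_1\le M\big\}. \tag{15}$$

This is a convex program. Substituting its solutions into (3) gives $\widehat W$.

A random vector $s$ is *$\sigma$-sub-Gaussian* if $\mathbb E e^{f^Ts}\le e^{\sigma^2\|f\|^2/2}$ for all real $f$.

**Theorem 3.** *Let the grid lie in $\mathfrak G(\delta,\Delta,\kappa,g)$ with $g$ as in (4), and let the samples be i.i.d. Suppose that $s$ and the vector of missing injections are independent and $\sigma$-sub-Gaussian, and that $\mathbb E[ss^T]\succeq(\sigma^2/\beta)I$. Let $0<\varepsilon\le B^{-C_2}$ and $0<\eta<1$. For an absolute constant $C$, if the number of samples satisfies*

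$$N\ge C\Big[\beta^2\Big(m+\log\frac4\eta\Big)+\frac{\beta M^4\zeta^2}{\varepsilon^2}\,n\log\frac{2m}\eta\Big],$$

*then the conclusions of Theorems 1 and 2 hold with probability at least $1-\eta$.*

*One always has $\zeta\le\sqrt2\,\kappa n$ and may take $M=\sqrt m$. If all lines have the same $r/x$ ratio, one may take $M=4$.*

The proof is in Appendix F. For fixed $\delta,\Delta,\kappa,\beta$, the bound is polynomial in $n$ and $1/\varepsilon$. When $M$, $\zeta$ and $1/\varepsilon$ are also bounded, it has the order $n\log(n/\eta)$ obtained in [1] for radial grids.

## V. Necessity of the Girth Condition

**Theorem 4.** *Let $\delta\ge4$, $\Delta\ge8$ and $\kappa\ge16$, and put $g=\frac1{32}\delta\sqrt\kappa\log(\kappa\Delta)$. There are two resistive grids in $\mathfrak G(\delta,\Delta,\kappa,g)$, observed exactly at their leaves, that have the same $Z$. The second is the first with one line added. Moreover, $Z$ does not depend on the impedance of that line.*

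If the missing nodes inject nothing, the two grids give identical measurements for every sequence of end-user injections. No number of samples can then separate them.

*Proof.* We construct a network with conductances in $[1/\kappa,1]$, with Laplacian $L$, two nodes $o,o'$ and a real potential $h$ such that

$$Lh=\mathbf 1_o-\mathbf 1_{o'},\qquad h=0\text{ on }\mathcal O. \tag{16}$$

Suppose this is done, and let $Lf=j$ with $j$ supported on $\mathcal O$. Then

$$f(o)-f(o')=(Lh)^Tf=h^Tj=0 .$$

An added line $(oo')$ therefore carries no current, whatever its impedance, and $Z$ is unchanged.

*Step 1: a ring.* Put

$$k=\delta-3,\qquad\rho=\frac4{\kappa\Delta},\qquad g_0=\Big\lfloor\tfrac12k\sqrt\kappa\log\tfrac1\rho\Big\rfloor,\qquad\nu=\frac{k}{g_0}\log\frac1\rho .$$

The quantity inside the floor exceeds 6. Hence $2/\sqrt\kappa\le\nu\le4/\sqrt\kappa\le1$. Since $k\ge\delta/4$ and $\log(1/\rho)\ge\frac12\log(\kappa\Delta)$, we also have $g_0\ge g$.

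An *arc* consists of a root at potential 1 and two paths leaving it.

* The *fast arm* has $k$ further nodes, at potentials $\rho,\dots,\rho^k$, and edges of conductance $1/\kappa$.
* The *slow arm* has $g_0$ further nodes, at potentials $e^{-\nu},\dots,e^{-g_0\nu}$, and edges of conductance 1.

Both tips have potential $\rho^k$. A *ring* consists of an arc and a mirror arc with negated potentials. The fast tip of each arc is joined to the slow tip of the other through a *null node* of potential zero, using two edges of conductance $1/\kappa$. Current is conserved at both null nodes.

Feed a unit current into the positive root and withdraw it at the negative root. The net current arriving at each arc node, divided by its potential, is as follows.

| Node | Surplus per unit potential |
|---|---|
| root | $e^{-\nu}-(1-\rho)/\kappa$ |
| inner node of fast arm | $\Delta/4-(2-\rho)/\kappa$ |
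| fast tip | $\Delta/4-2/\kappa$ |
| inner node of slow arm | $2\cosh\nu-2$ |
| slow tip | $e^\nu-1-1/\kappa$ |

Every value $\lambda$ in the table lies in $[2/\kappa,\Delta/4]$. Divide it equally among $\max\{2,\lceil2\lambda\rceil\}$ *ports* at that node. Each arc node then has between 2 and $\Delta-3$ identical ports, each with a share $c\in[1/\kappa,1/2]$. Current is conserved at a node of potential $V$ if each of its ports draws $cV$.

*Step 2: recursion.* Start with one ring, and call its roots $o,o'$. Its ports occur in mirror pairs, at potentials $\pm V$.

For each pair, attach a new ring with potentials scaled by $cV$. Join each new root to the port of the same sign by an edge of conductance $c/(1-c)\in[1/\kappa,1]$. On the positive side this edge carries

$$\frac c{1-c}(V-cV)=cV .$$

This is both the current that the port must draw and the current that the scaled ring must receive. The negative side is symmetric.

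Continue until there are $J$ generations of rings, where $2^J>2\Delta^{g_0+3}$. The ports of the last generation remain open.

The graph built so far has girth at least $g_0$, even with $(oo')$ added. To see this, take a cycle and a ring of the latest generation that it visits. The cycle is either that ring or crosses it from one root to the other. Such a crossing takes $k+g_0+2$ edges.

*Step 3: closing the ports.* Group the open ports by the magnitude of their current. By mirror symmetry, each group has equally many positive and negative ports. Each group has at least $2^J$ of either sign, because in every generation each port has an identical twin.

Pair the positive and negative ports within each group. Join each pair by a *link*: a two-edge path through a new null node, in which each edge has the share of its port as conductance. Every port now draws the required current, and the new null nodes conserve current.

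We choose the pairing by a switching argument of Erdős–Sachs type [18], working in the graph that includes $(oo')$. Take a pairing with the largest girth $g'$, and among those, one with the fewest cycles of length $g'$.

Suppose that $g'<g_0$. A shortest cycle then uses a link, with positive end $u$ and negative end $u'$. At most $2\Delta^{g_0+3}$ links come within $g_0$ hops of $\{u,u'\}$. So the same group contains a link with ends $w,w'$ that does not. Replace these two links by links from $u$ to $w'$ and from $w$ to $u'$.

Consider a newly created cycle. If it contains an old path between $\{u,u'\}$ and $\{w,w'\}$, it is longer than $g_0$. Otherwise it consists of both new links, an old path from $u$ to $u'$, and an old path from $w$ to $w'$. Each of these paths formed a cycle with a removed link, so the new cycle has length at least $2g'$.

The switch thus destroys a shortest cycle and creates none of length at most $g'$. This contradicts the choice of pairing, so $g'\ge g_0$.

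*Step 4: meters.* Attach a leaf of potential zero to every null node by an edge of conductance 1. Let $\mathcal O$ be the set of these leaves, and take any one as the substation. Now (16) holds.

Null nodes have degree 3. Arc nodes have degree between 4 and $\Delta$, with or without $(oo')$. Every root is within $k+2$ hops of a leaf, along its fast arm. Every arc node is adjacent, through a port, to a root or a null node. The depth is therefore at most $k+3=\delta$. Both grids belong to the stated class. ∎

## VI. Conclusion and Future Work

End-user measurements determine a loopy grid exactly once its girth reaches a constant multiple of $\delta\sqrt\kappa\log(\kappa\Delta)$. For $\delta\ge4$, $\Delta\ge8$ and $\kappa\ge16$, this threshold is optimal in all three parameters simultaneously, up to an absolute factor. This resolves the large-girth extension proposed in [1].

The threshold is a worst-case statement within the class $\mathfrak G$, so particular grids with shorter loops may still be identifiable. Our constant $C_1$ is large and unoptimized, and we have not tested the algorithms numerically. We do not claim that the sample bound is optimal. Practical constants, three-phase lines and nonlinear power flow remain to be studied.

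## Appendix

### A. Proof of Lemma 1

Join each node $u$ to an observed node $a$ by a path of at most $\delta$ edges. By Cauchy–Schwarz,

$$|f(u)|^2\le(\delta+1)\Big(|f(a)|^2+\sum_{e\in\text{path}}|\nabla_ef|^2\Big).$$

Each edge or observed node serves at most $2\Delta^\delta$ nodes $u$. Hence $\|f\|^2\le2(\delta+1)\kappa\Delta^\delta Q(f)$. By (2), $K$ is invertible and $\|\Gamma\|\lesssim1$.

Let $j$ be supported on $\mathcal O$ with zero sum. Then $f=\bar\omega Hj$ solves $L(y)f=j$, so

$$\operatorname{Re}\,j^*\bar\omega Zj=\operatorname{Re}f^*L(y)f\ge0 .$$

The Hermitian part of $S$ is therefore at least $I$, and $\|S^{-1}\|\le1$.

To prove (3), let $j_0$ be supported on $\mathcal O$ with zero sum, and put $f=\Gamma j_0$. The vector $j=L(y)f$ is supported on $\mathcal O$, where it equals $j_0-f_{\mathcal O}$. It has zero sum, so $f_{\mathcal O}$ has zero sum too. Since $f-\bar\omega Hj$ is constant, $f_{\mathcal O}=\bar\omega PZPj$. Thus $Sj=j_0$ and $Wj_0=j_0-S^{-1}j_0$.

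Finally, $W\mathbf 1=S\mathbf 1=\mathbf 1$, so (3) also holds on constant vectors. ∎

### B. Proof of Lemma 2

Root $\mathcal T$ at $u$. For a parent $w$ and child $k$,

$$|f(w)-f(k)|^2\ge\tfrac13|f(w)|^2-\tfrac12|f(k)|^2 .$$

Sum over all edges and add the shunt terms. The coefficient of $|f(w)|^2$ is at least

$$\tfrac13(\deg w-1)-\tfrac12+\mathbf 1_{\mathcal O}(w)\ge\tfrac1{18}\deg w,$$

by Assumption 1. Since $|y_e|\ge1/\kappa$, every $f\in\ell^2(\mathcal T)$ satisfies

$$\sum_w\deg(w)|f(w)|^2\le18\kappa\,Q(f). \tag{17}$$

By (2), (17) and the Lax–Milgram lemma, every principal submatrix has an inverse of norm at most $18\sqrt2\,\kappa<26\kappa$.

Now let $f=\Gamma_{\mathcal T}\mathbf 1_u$. For an integer $J$, put $\chi=\exp(\mu\min\{\operatorname{hop}(u,\cdot),J\})$ and $h=\chi f$. Then

$$(\chi^2f)^*K_{\mathcal T}f=\overline{h(u)} .$$

On an edge $e=(wk)$, write $\chi(w)/\chi(k)=e^\nu$ with $|\nu|\le\mu$, and put $X=h(w)\overline{h(k)}$. Direct expansion gives

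$$\nabla_ef\ \overline{\nabla_e(\chi^2f)}=|\nabla_eh|^2-2(\cosh\nu-1)\operatorname{Re}X+2i\sinh\nu\,\operatorname{Im}X .$$

We have $2|\operatorname{Re}X|\le|h(w)|^2+|h(k)|^2$ and $|\operatorname{Im}X|\le|\nabla_eh|\min\{|h(w)|,|h(k)|\}$. Multiply the last two terms of the expansion by $y_e$ and sum over edges. By Cauchy–Schwarz and (17), the total has modulus at most

$$\big[18\kappa(\cosh\mu-1)+6\sqrt\kappa\sinh\mu\big]Q(h)\le\tfrac13Q(h).$$

So (2) gives $|h(u)|\ge(1/\sqrt2-1/3)Q(h)\ge Q(h)/3$. Applying (17) again,

$$\|h\|^2\le18\kappa Q(h)\le54\kappa\|h\| .$$

Letting $J\to\infty$ proves (5). ∎

### C. Proof of Lemma 4

Delete the edge $(uw)$ from $\mathcal T$, and let $U$ be the component containing $w$. Let $K_U$ be the principal submatrix of $K_{\mathcal T}$ on $U$, and put $f=K_U^{-1}\mathbf 1_w$.

For $k\notin U$, applying $K_U$ to the restriction of $\Gamma_{\mathcal T}(k,\cdot)$ gives $y_{uw}\Gamma_{\mathcal T}(k,u)\mathbf 1_w$. The factorization therefore holds with $\tau_{uw}=y_{uw}f(w)$. Covering automorphisms preserve this number.

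Since $\overline{f(w)}=f^*K_Uf\ne0$, we may put $h=f/f(w)$. Then

$$\frac1{f(w)}=h^*K_Uh=y_{uw}+A,\qquad A=\sum_{e\subset U}y_e|\nabla_eh|^2+\sum_{a\in U\text{ observed}}|h(a)|^2 .$$

Let $Q_U$ be the same sum as $A$, with $|y_e|$ in place of $y_e$. Then $|\arg A|\le\pi/4$ and $|A|\ge Q_U/\sqrt2$.

Root $U$ at $w$ and repeat the summation that led to (17). Keeping only the root's term gives

$$\kappa Q_U\ge\tfrac13(\deg w-1)+\mathbf 1_{\mathcal O}(w)\ge\tfrac23 .$$

Hence $|A|\ge1/(3\kappa)$.

Row $w$ of the equation for $h$ reads $A=\mathbf 1_{\mathcal O}(w)+\sum_{k\sim w,\,k\ne u}y_{wk}(1-h(k))$. By Cauchy–Schwarz, $|A|^2\le\Delta Q_U\le\sqrt2\Delta|A|$. Hence $|A|\le\sqrt2\Delta$.

Now $1/\tau_{uw}=1+A/y_{uw}$ and $\operatorname{Re}(A/y_{uw})\ge0$. Therefore

$$e^{\ell_-}\le\Big(1+\frac1{9\kappa^2}\Big)^{1/2}\le\frac1{|\tau_{uw}|}\le1+\sqrt2\kappa\Delta\le e^{\ell_+}.$$

Finally, $1/\Gamma_{\mathcal T}(u,u)=\mathbf 1_{\mathcal O}(u)+\sum_{w\sim u}y_{uw}(1-\tau_{uw})$ has modulus at most $2\Delta+1$. The upper bound on the diagonal follows from (5). ∎

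### D. Proof of Lemma 6

By Lemma 4, every coordinate of $\gamma(y)$ and its reciprocal have modulus $\lesssim1$. Each $F$ in (11) and (12) is a product of at most five such factors. The first denominator in (13) equals $F(u,u)F(w,w)(1-\tau_{uw}\tau_{wu})$, and $|1-\tau_{uw}\tau_{wu}|\ge1-e^{-2\ell_-}\ge\ell_-$.

For large $C_3$, each entry in (13) is therefore a Lipschitz function of $O(\Delta)$ coordinates of $\alpha$ throughout the stated neighborhood, with constant $\lesssim1$. A coordinate $(a,b)$ affects only entries located within $3\delta+1$ hops of $a$, and their number is $\lesssim1$.

Let $\widehat K$ be the matrix computed from $\alpha$, and put $\Theta=\widehat K-\widetilde K$. Each row and column of $\Theta$ has at most $\Delta+1$ nonzero entries. Its Frobenius and operator norms thus satisfy

$$\|\Theta\|_F\lesssim\|\alpha-\gamma(y)\|,\qquad\|\Theta\|\lesssim B^{-C_3}.$$

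Since $|\phi_u|\le1$, we have $\|\widetilde K^{-1}\|\le\|\Gamma\|\lesssim1$. For large $C_3$, the matrix $\widehat K$ is therefore invertible with $\|\widehat K^{-1}\|\lesssim1$. The computed scales $\hat\phi=\widehat K^{-1}\mathbf 1_{\mathcal O}$ satisfy

$$\|\hat\phi-\phi\|=\|\widehat K^{-1}\Theta\phi\|\lesssim\|\Theta\phi\|\le\sqrt{\Delta+1}\,\|\Theta\|_F .$$

For an edge $e=(uw)$, let $b_e=|\hat\phi_u-\phi_u|+|\hat\phi_w-\phi_w|+|\Theta(u,w)|$. If $b_e\le1$, the error in the product in (14) is $\lesssim b_e$, and moving to a nearest point of $\mathcal Y$ at most doubles it. If $b_e>1$, the final error is at most $2\le2b_e$, because $\mathcal Y$ lies in the unit disk. Summing squares over the edges completes the proof. ∎

### E. Proof of Lemma 7

For a symmetric kernel $U$, let $\|U\|_{\rm col}$ be the supremum of its column norms. For two such kernels on $\mathcal G$, define the $\mathcal N\times\mathcal E$ matrix

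$$[U,U']_{(a,b),e}=\nabla_eU(a,\cdot)\ \nabla_eU'(b,\cdot).$$

For symmetric kernels on $\mathcal T$ that are invariant under covering automorphisms, define $[U,U']_{\mathcal T}$ in the same way, by lifting the shortest path from $a$ to $b$ and summing over all lifts of $e$. We claim that both kinds of bracket satisfy

$$\|[U,U']\|\lesssim\|U\|_{\rm col}\|U'\|_{\rm col}. \tag{18}$$

By Cauchy–Schwarz, each absolute row sum is at most $2\Delta\|U\|_{\rm col}\|U'\|_{\rm col}$.

For the column of $e=(uw)$ on $\mathcal G$, put $f=U(\cdot,u)-U(\cdot,w)$, and define $f'$ from $U'$ likewise. Each node has at most $2\Delta^{7\delta}$ nodes within $7\delta$ hops. The absolute column sum is therefore

$$\sum_{(a,b)\in\mathcal N}|f(a)||f'(b)|\le2\Delta^{7\delta}\|f\|\|f'\|\le8\Delta^{7\delta}\|U\|_{\rm col}\|U'\|_{\rm col}.$$

On $\mathcal T$, move each term by the covering automorphism that sends its lift of $e$ to one fixed lift. The action is free, so distinct terms yield distinct pairs of nodes of $\mathcal T$ within $7\delta$ hops. The same column bound follows. The operator norm is at most the geometric mean of the largest absolute row and column sums, which proves (18).

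Let primes refer to $y'$. The identity $\Gamma-\Gamma'=\Gamma(K'-K)\Gamma'$ is a discrete form of Alessandrini's identity [20]. Applied on $\mathcal G$ and on $\mathcal T$, it gives

$$\Lambda(y)-\Lambda(y')=\big([\Gamma,\Gamma']-[\Gamma_{\mathcal T},\Gamma'_{\mathcal T}]_{\mathcal T}\big)(y'-y).$$

Let $\Gamma_R$ be $\Gamma_{\mathcal T}$ set to zero on pairs more than $R$ hops apart. Then $[\Gamma_R,\Gamma'_R]_{\mathcal T}=[\gamma,\gamma']$. Indeed, row $(a,b)$ of either side involves only nodes within $R+1+7\delta\le2R$ hops of $a$, and that ball lifts isomorphically.

By bilinearity, the matrix multiplying $y'-y$ equals

$$[\Gamma-\gamma,\Gamma']+[\gamma,\Gamma'-\gamma']-[\Gamma_{\mathcal T}-\Gamma_R,\Gamma'_{\mathcal T}]_{\mathcal T}-[\Gamma_R,\Gamma'_{\mathcal T}-\Gamma'_R]_{\mathcal T}.$$

By Lemmas 1–3, each bracket has one argument with column norms $\lesssim\varepsilon_g$ and one with column norms $\lesssim1$. The lemma follows from (18). ∎

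### F. Proof of Theorem 3

We use the following covariance bound [21, Theorem 5.39 and Remark 5.40]. Take $N\ge m+\log(4/\eta)$ independent copies of a $\sigma$-sub-Gaussian vector of dimension at most $2m$. With probability at least $1-\eta/2$, their empirical second moment matrix $\widehat\Sigma$ is within $O\big(\sigma^2\sqrt{(m+\log(4/\eta))/N}\big)$ of its mean in operator norm.

The first term in the sample bound therefore gives $\widehat\Sigma\succeq\frac{\sigma^2}{2\beta}I$. Condition on samples of $s$ for which this holds.

The error in each least-squares coefficient is a linear combination of the $N$ independent samples of some $\xi_a$. The squared weights sum to a diagonal entry of $\widehat\Sigma^{-1}/N$, which is at most $2\beta/(\sigma^2N)$. Each $\xi_a$ is $\sigma\zeta\sqrt n$-sub-Gaussian. A union bound over at most $2m^2$ coefficients shows that, with probability at least $1-\eta/2$,

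$$\|\widehat Z-Z\|_\infty\le\varepsilon'=O\Big(\zeta\sqrt{\beta n\log(2m/\eta)/N}\Big).$$

It follows that $\|\widehat S-S\|_\infty\le4\varepsilon'$. The true column of $S^{-1}$ is feasible in (15) and has objective at most $4M\varepsilon'$. The minimizer $f$ thus satisfies $\|Sf-\mathbf 1_a\|_\infty\le8M\varepsilon'$. Since $S^{-1}$ is symmetric,

$$\|f-S^{-1}\mathbf 1_a\|_\infty\le8M^2\varepsilon'\le\varepsilon .$$

So (4) holds, and Theorems 1 and 2 apply.

It remains to bound $\zeta$ and $M$. For $f=\bar\omega H\mathbf 1_u$, we have $f(t)=0$ and $f^*L(y)f=\overline{f(u)}$. Hence $\sum_e|\nabla_ef|^2\le\sqrt2\kappa|f(u)|$. Cauchy–Schwarz along a path to $t$ gives $\|f\|_\infty^2\le\sqrt2\kappa n\|f\|_\infty$, so $\zeta\le\sqrt2\kappa n$.

The choice $M=\sqrt m$ is valid because $\|S^{-1}\|\le1$.

If all lines have the same $r/x$ ratio, write $y_e=\omega'|y_e|$ with $|\omega'|=1$ and $|\arg\omega'|\le\pi/4$. Let $f=\Gamma j$, where $j$ is supported on $\mathcal O$ and $\|j\|_\infty\le1$. At each missing node, $f$ is a convex combination of its neighboring values. So $|f|$ attains its maximum at an observed node $a$. With $c=\sum_{w\sim a}|y_{aw}|$, the equation at $a$ gives

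$$(c+1/\sqrt2)|f(a)|\le|c+\bar\omega'|\,|f(a)|\le c|f(a)|+1 .$$

Thus the rows of $W$ have $\ell^1$ norm at most $\sqrt2$. By (3), the rows and columns of $S^{-1}$ have $\ell^1$ norm at most $2+\sqrt2<4$. ∎
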